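# Overbooking with Sequential Check-In: A Classification of the Loss Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-period overbooking model of Karaesmen and van Ryzin assigns customers to substitutable inventory classes after all no-shows are known. We consider the problem in which requests, cancellations, and check-ins occur one at a time, and determine how far the best policy falls short of the two-period model solved with known demand. Classes and prices are fixed, while demand and capacity grow in proportion to $T$. We assume Poisson requests, fully refunded cancellations, independent no-shows with probabilities strictly between zero and one, and request and check-in rates that are bounded above and away from zero after scaling. For every such instance with $m$ inventory classes, the loss is either at most polylogarithmic or, up to logarithmic factors, of order $T^{1/(2\kappa)}$ for an integer $\kappa$ between $1$ and $m+1$. Each of these rates occurs. We identify the rate from the problem data and give a policy that attains it. When the fluid problem has a unique solution, only the polylogarithmic and square-root cases arise, and we characterize the constant in the latter. In the intermediate cases, the overbooking levels of the two-period model lose nearly $\sqrt T$, however check-in is managed.

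*Subject classifications:* Transportation: overbooking, yield management. Probability: stochastic optimization.

## 1. Introduction

A firm that overbooks can often serve a customer from inventory other than the kind reserved. Airlines upgrade passengers, hotels change room types, and rental companies substitute vehicles. The value of these options depends on when they must be exercised. A hotel gives out rooms during the afternoon without knowing who will appear at midnight.

Karaesmen and van Ryzin (2004) formulated overbooking with general substitution as a two-period problem. The firm first chooses how many reservations of each class to hold. It then observes all no-shows and assigns the remaining customers by solving a transportation problem. The authors offered this as an approximation and left two problems open: to account for the dynamics of arrivals and cancellations, and to handle assignments made before the no-shows are known. Dynamic programs exist for special structures (Alstrup et al. 1986, Bitran and Gilbert 1996, Shumsky and Zhang 2009), but they do not say how accurate the approximation is.

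In this paper, we treat both problems together for large systems. Demand and capacity are proportional to $T$, cancellations are refunded in full, every class has some no-shows, and every class books and checks in throughout the respective periods. We place no restriction on fares or substitution costs and make no nondegeneracy assumption. The *loss* is the gap between the two-period model with known demand and the best sequential policy. We show that, up to logarithmic factors, it is bounded or grows at one of the rates

$$T^{1/2},\quad T^{1/4},\quad T^{1/6},\quad\ldots,\quad T^{1/(2m+2)}.$$

The rate $T^{1/2}$ is the order of the entire cost of no-show uncertainty. It occurs when the two-period model books an otherwise unattractive class because its customers can be moved or denied cheaply. Part of that option value disappears when these customers check in before the no-shows are known. This happens on an open set of prices, even with one inventory class.

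The slower rates arise when a flexible class ties with other classes in net revenue but shows up less reliably. Holding $R$ of its reservations adds variance, at a cost of order $R/\sqrt T$. During check-in, these customers can steer the load on an inventory class only to within $h=T/R$. That error matters with probability of order $(h/\sqrt T)^d$, where $d$ is the dimension of a certain face of a polytope of dual prices. Balancing the two costs gives $T^{1/(2d+4)}$.

Several authors have bounded the loss of overbooking policies when service decisions are made with full information. Kunnumkal et al. (2012) and Dai et al. (2019) obtain bounds of order $\sqrt T$ for networks. Freund and Zhao (2023) obtain bounded loss for one resource with no-shows and a common denied-service cost, a setting in which the order of check-in is irrelevant. Ao et al. (2024) control both reservations and check-ins, and obtain bounded loss with the help of walk-in demand and confirmation calls.

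Our check-in problem is also related to online allocation. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) prove bounded loss when every customer type makes up a fixed share of the arrivals. Rare types can make the loss large (Arlotto and Gurvich 2019), as can types that stop arriving (Arlotto et al. 2026). In our problem the firm chooses the mix of types, and the question is whether it wants rare ones and how rare they should be. Our policy borrows the single late re-solve of Reiman and Wang (2008) and the rule of following the largest remaining planned flow from Vera and Banerjee (2021). The option value of flexible and callable reservations was studied by Gallego and Phillips (2004) and Gallego et al. (2008). To our knowledge, the classification and the intermediate rates are new.

We state the model in §2. In §3, we define the index $\kappa$, state the classification, and prove the lower bounds. In §4, we construct the policy and characterize the constant in the square-root case. Examples are in §5 and conclusions in §6.

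## 2. Model and Formulation

There are $n$ reservation classes, indexed by $i$, and $m$ inventory classes, indexed by $j$. Inventory class $j$ has $c_j=T\bar c_j$ units, where $\bar c_j$ is a positive integer. The integer $T$ is the only parameter that varies.

### 2.1. The Reservation Period

Requests of the different classes form independent Poisson processes on $[-1,0)$. Each intensity is $T$ times a fixed function that is bounded above and away from zero. The firm starts with no reservations and accepts or rejects each request on arrival. An accepted class $i$ request pays $r_i$.

Reservations are cancelled independently, at a bounded hazard rate that may depend on class and time and may be zero. Cancellations are refunded in full. Call a request *durable* if it would not be cancelled, and let $N_i$ be the number of durable class $i$ requests. The vector $u$ of reservations on hand at time $0$ satisfies $0\le u\le N$.

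### 2.2. The Service Period

Each class $i$ customer shows up independently with probability $p_i\in(0,1)$, and a no-show is refunded $q_i$. Let $Z=Z(u)$ be the vector of show-ups. A customer who shows up checks in at an independent time in $[0,1]$. Its distribution function $\psi_i$ has a density that is bounded above and away from zero.

At check-in, the firm irrevocably assigns the customer to an inventory class $j$ with a free unit, for a net benefit $a_{ij}$, or denies service, for a net benefit $a_{i0}$. A forbidden assignment is modeled by $a_{ij}<a_{i0}$. Put

$$w_{ij}=a_{ij}+\frac{r_i-q_i(1-p_i)}{p_i}.$$

If $y_{ij}$ counts the assignments, the expected net revenue is $E[\sum_{ij}w_{ij}y_{ij}]$.

We represent assignments on a graph whose nodes are the reservation classes, the inventory classes, and a *ground* node $0$. Its arcs are the pairs $(i,j)$, the denial arcs $(i,0)$, and the *idle* arcs $(0,j)$, which carry unused capacity and have $w_{0j}=0$. A *flow for* $(z,c)$ is a vector $y\ge0$ with $\sum_{j=0}^m y_{ij}=z_i$ for $i\ge1$ and $\sum_{i=0}^n y_{ij}=c_j$ for $j\ge1$. We write $y_\bullet$ for its vector $z$ of class totals. Let $V(z)$ be the maximum of $w\cdot y$ over these flows. This function is concave and Lipschitz.

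For prices $\lambda\in\mathbb R^m_+$, set $\lambda_0=\mu_0=0$ and define

$$\mu_i(\lambda)=\max_{0\le j\le m}(w_{ij}-\lambda_j),\qquad \pi_{ij}(\lambda)=\mu_i(\lambda)+\lambda_j-w_{ij}\ge0 .$$

An arc $\alpha$ is *tight* at $\lambda$ if $\pi_\alpha(\lambda)=0$, and tight on a set if it is tight at each of its points. Every flow for $(z,c)$ satisfies

$$w\cdot y=A(z,\lambda)-\sum_\alpha y_\alpha\pi_\alpha(\lambda),\qquad A(z,\lambda):=c\cdot\lambda+z\cdot\mu(\lambda).\tag{1}$$

By duality, $V(z)=\min_{\lambda\ge0}A(z,\lambda)$. An arc used by an optimal flow is tight at every minimizer.

The objective of the two-period model is $G(u)=E[V(Z(u))]$. With known demand, its optimal value is

$$\Phi(N)=\max\{G(u):0\le u\le N,\ u\text{ integer}\}.$$

Let $W(u)\le G(u)$ be the best expected value of $w\cdot y$ under sequential check-in. Let $J(T)$ be the supremum of the expected net revenue over policies that are nonanticipating in both periods. We study

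$$\operatorname{Loss}(T)=E[\Phi(N)]-J(T)\ \ge\ E\Big[\Phi(N)-\max_{0\le u\le N}W(u)\Big].\tag{2}$$

### 2.3. Conventions and Standard Facts

We take $T$ large and write $L=\log T$. The letters $C$ and $\epsilon$ denote positive constants that depend on the instance but not on $T$, and may change from line to line. The notation $\tilde O$ hides a power of $L$. Norms are maximum norms, $pu$ is the componentwise product, and $z(S)=\sum_{i\in S}z_i$.

An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $T$. Payoffs are at most a constant times the number of requests in absolute value, so such failures contribute $o(1)$ to expected values.

We use four standard facts.

**(F1)** Fix the matrix and objective of a linear program. Given an optimal solution for one right-hand side, any other feasible right-hand side has an optimal solution within $C$ times the distance between the two (Cook et al. 1986). Lexicographic tie-breaking therefore gives a Lipschitz selection of optimal solutions.

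**(F2)** The distance from a point to a fixed nonempty polyhedron is at most $C$ times its largest constraint violation (Hoffman 1952).

**(F3)** A sum $X$ of independent variables bounded by one in absolute value can be coupled with a normal variable $X'$ of the same mean and variance so that $E|X-X'|\le C$ (Chen et al. 2011, Chapter 4).

**(F4)** If $X$ is a sum of independent Bernoulli variables with variance $\sigma^2$, and $\varphi$ is the standard normal density, then $|P(X=l)-\sigma^{-1}\varphi((l-E[X])/\sigma)|\le C/\sigma^2$ for all integers $l$ (see Pitman 1997).

## 3. Structural Properties

### 3.1. The Fluid Problem and Its Prices

Let $\beta_i=p_iE[N_i]/T$. The fluid problem is

$$\text{(FP)}\qquad f=\max\{w\cdot y:\ y\text{ is a flow for }(z,\bar c),\ 0\le z\le\beta\}.$$

Let $\mathcal Y$ be its set of optimal flows, and let $\mathcal E$ be the set of arcs used by at least one of them. A reservation class is *active* if it has an arc in $\mathcal E$, and *inactive* otherwise. The idle arcs and all arcs of active classes are called active arcs.

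A connected component of a graph is *free* if it does not contain the ground. The *pools* are the free components of the graph with arcs $\mathcal E$ on the active classes, the inventory classes, and the ground. Pool $k=1,\ldots,K$ has a nonempty set $S_k$ of reservation classes and a nonempty set $J_k$ of inventory classes. Let $k(\cdot)$ give the pool of a node, with value $0$ on the ground's component. Define

$$\Pi=\{\lambda\ge0:\text{ every arc of }\mathcal E\text{ is tight at }\lambda\}.$$

Take a strictly complementary pair of optimal solutions of (FP) and its dual (Goldman and Tucker 1956). Call its flow $\tilde y$ and its inventory prices $\lambda^*$. Put $\mu^*=\mu(\lambda^*)$ and $U=\{i:\mu_i^*>0\}$. Strict complementarity gives the following:

- The support of $\tilde y$ is $\mathcal E$, and $\tilde y_{\bullet i}<\beta_i$ for $i\notin U$.
- We have $\mu_i^*<0$ for inactive classes and $\mu_i^*=0$ for active classes outside $U$.
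- We have $\pi_\alpha(\lambda^*)>0$ for active arcs outside $\mathcal E$.
- The set $\mathcal Y$ consists of the feasible flows supported in $\mathcal E$ with $y_{\bullet i}=\beta_i$ on $U$.

On $\Pi$, the prices in a pool move together. That is, $\lambda_j=\lambda_j^*+s_{k(j)}$ and, for active $i$, $\mu_i=\mu_i^*-s_{k(i)}$, where $s\in\mathbb R^K$ and $s_0=0$. We identify $\lambda\in\Pi$ with $s$. For an active arc $\alpha=(i,j)$, let $\nu_\alpha=e_{k(i)}-e_{k(j)}$, where $e_k$ is a unit vector and $e_0=0$. Then

$$\Pi=\{s:\nu_\alpha\cdot s\le\pi_\alpha(\lambda^*)\text{ for all active }\alpha\notin\mathcal E\}.$$

The idle and denial arcs bound each $s_k$. Thus $\Pi$ is a polytope with $0$ in its interior (a point if $K=0$). By (1), for every $y\in\mathcal Y$,

$$A(z,s)=Tf+(z-Ty_\bullet)\cdot\mu(s),\qquad s\in\Pi.\tag{3}$$

Faces of $\Pi$ are taken to be nonempty and include $\Pi$ itself. The *active graph* of a face $F$ has the active classes, the inventory classes, and the ground as nodes, and the active arcs tight on $F$ as arcs. These arcs determine the affine hull of $F$, so the graph has exactly $\dim F$ free components, each a union of pools.

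The normal cone $\mathcal N(F)$ is generated by the vectors $\nu_\alpha$ of the same arcs. Its span has codimension $\dim F$ and consists of the vectors whose coordinates sum to zero over each free component.

### 3.2. The Index and the Classification

The first ingredient of the index concerns ties among active classes. The scaled variance of the show-ups in pool $k$ is

$$v_k(y)=\sum_{i\in S_k}(1-p_i)y_{\bullet i}.$$

The set $\mathcal Y$ is a product over the components of $\mathcal E$, so all the $v_k$ can be minimized on it simultaneously. Let $v_k^*>0$ be the minima and $\mathcal Y^*$ the set of common minimizers. Fix $\bar y$ in the relative interior of $\mathcal Y^*$.

**Definition 1 (fragile face).** Class $i$ is *major* if $\bar y_{\bullet i}>0$. The idle arcs and all arcs of major classes are *major arcs*. The *major graph* of a face $F$ is obtained from its active graph by deleting the reservation classes that are not major. The face is *fragile* if its major graph has more than $\dim F$ free components.

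At a fragile face, some connection among the inventory classes and the ground is supplied only by classes that the firm prefers to hold in small numbers.

The second ingredient concerns inactive classes.

**Definition 2 (contingent class).** An inactive class is *contingent* if none of its arcs is tight on all of $\Pi$.

Let $\zeta=(pN-T\beta)/\sqrt T$. Let $\xi_1,\ldots,\xi_K$ be independent centered normal variables with variances $v_k^*$. Define

$$g(x)=E\Big[\min_{s\in\Pi}\{x\cdot\mu(s)-s\cdot\xi\}\Big],$$

$$\Gamma(\zeta)=\max\{g(x):x_i\ge0\text{ for inactive }i,\ \ x_i\le\zeta_i\text{ for }i\in U\}.\tag{4}$$

This concave program is the normal approximation of the two-period model. Let $\Gamma_0(\zeta)$ be its value when we also require $x_i=0$ for all contingent classes. Both maxima are attained at points of norm at most $C(1+\|\zeta\|)$, and both values are Lipschitz in $\zeta$ (see §A.1).

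**Definition 3 (index).** If $\Gamma(\zeta)>\Gamma_0(\zeta)$ for some $\zeta\in\mathbb R^n$, put $\kappa=1$. Otherwise put $\kappa=d+2$, where $d$ is the smallest dimension of a fragile face, and put $\kappa=\infty$ if there is no fragile face.

Every free component of a major graph contains an inventory class. Hence $d\le m-1$ and $\kappa\in\{1,\ldots,m+1,\infty\}$.

**Theorem 1.** *For every instance of the model in §2 and all large $T$:*

*(a) If $\kappa=1$, then $\epsilon\sqrt T\le\operatorname{Loss}(T)\le C\sqrt T$.*

*(b) If $2\le\kappa<\infty$, then $\epsilon T^{1/(2\kappa)}\le\operatorname{Loss}(T)\le\tilde O(T^{1/(2\kappa)})$.*

*(c) If $\kappa=\infty$, then $\operatorname{Loss}(T)=\tilde O(1)$.*

*The lower bounds also hold for a firm that knows all requests and cancellations in advance. Every value in $\{1,\ldots,m+1,\infty\}$ is the index of an instance with at most $m$ inventory classes.*

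If (FP) has a unique solution, or if all $p_i$ are equal, then $\mathcal Y^*=\mathcal Y$ and no face is fragile. Only cases (a) and (c) then arise. In case (b), the two-period model also recommends the wrong overbooking levels.

**Theorem 2.** *Suppose $2\le\kappa<\infty$, and let $u(N)$ be any maximizer defining $\Phi(N)$. Then, for large $T$,*

$$E[\Phi(N)-W(u(N))]\ge\epsilon\sqrt T/L^{4(\kappa-1)}.$$

### 3.3. The Value of the Two-Period Model

Restricting prices to $\Pi$ gives the upper bound

$$\bar G(u):=E\Big[\min_{s\in\Pi}A(Z(u),s)\Big]\ge G(u).$$

Let $b=1+\|\zeta\|$. Because $V$ is Lipschitz, the levels $\min(N_i,\lfloor T\bar y_{\bullet i}/p_i\rfloor)$ show that $\Phi(N)\ge Tf-Cb\sqrt T$. Call $u$ *competitive* if $0\le u\le N$ and $G(u)\ge Tf-C_0b\sqrt T$. We fix $C_0$ large enough that this includes every feasible $u$ with $G(u)\ge\Phi(N)-\sqrt T$.

Let $[x]$ be the largest absolute value among the pool totals $x(S_k)$ and the coordinates $x_i$ with $i$ inactive or in $U$. The next two lemmas are proved in the appendix.

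**Lemma 1.** *Let $\|\zeta\|\le L$, let $u$ be competitive, and put $x=(pu-T\bar y_\bullet)/\sqrt T$. Then $x$ is feasible in (4), $[x]\le Cb$, and $\|pu-Ty_\bullet\|\le Cb\sqrt T$ for some $y\in\mathcal Y$. Moreover,*

$$\bar G(u)\le Tf+\sqrt T\,g(x)+Cb.\tag{5}$$

*If $\zeta$ is confined to a fixed bounded set, one may subtract $\epsilon\sqrt T\operatorname{dist}(y,\mathcal Y^*)$ from the right-hand side.*

For the reverse inequality, we move a distance of order $R$ from $T\bar y$ into the relative interior of $T\mathcal Y$. Put

$$y^R=(T-R)\bar y+R\tilde y,\qquad \sqrt T L^4\le R\le T^{3/4}.\tag{6}$$

This flow is at least $\epsilon R$ on every arc of $\mathcal E$, and $y^R_{\bullet i}\le T\beta_i-\epsilon R$ for $i\notin U$.

**Lemma 2.** *If $u\ge0$ is an integer vector with $pu=y^R_\bullet+\sqrt T x$ and $\|x\|=O(L)$, then*

$$G(u)\ge Tf+\sqrt T\,g(x)-CR/\sqrt T-C\sum_{i\text{ contingent}}\sqrt{u_i}.$$

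*Consequently, for $\|\zeta\|\le L$,*

$$\max\big\{\sqrt T\,\Gamma_0(\zeta)-CL^4,\ \sqrt T\,\Gamma(\zeta)-CLT^{1/4}\big\}\le\Phi(N)-Tf\le\sqrt T\,\Gamma(\zeta)+CL.\tag{7}$$

### 3.4. Lower Bounds

In this subsection, $\zeta$ lies in a fixed bounded set and $u$ is competitive. By Lemma 1, each pool holds order $T$ reservations, its expected show-ups are within $C\sqrt T$ of its capacity, and each inactive class holds at most $C\sqrt T$ reservations.

For a check-in policy with final flow $y$, put

$$\Delta=\min_{s\in\Pi}A(Z,s)-w\cdot y\ \ge0 .$$

Then $\bar G(u)-W(u)$ is the infimum of $E[\Delta]$ over policies.

**Lemma 3.** *If a contingent class $i$ has $u_i\ge\epsilon_0\sqrt T$ for a fixed $\epsilon_0>0$, then $\bar G(u)-W(u)\ge\epsilon\sqrt T$.*

**Proof.** Let $D_k=Z(S_k)-c(J_k)$. By (3), $A(Z,s)$ equals $-s\cdot D$ plus a function of $s$ with Lipschitz constant $C\sqrt T$.

For each vertex $s^\circ$ of $\Pi$, choose $\nu^\circ$ with $(s^\circ-s)\cdot\nu^\circ\ge\|s^\circ-s\|$ on $\Pi$. If $B$ is a large constant, then $s^\circ$ minimizes $A(Z,\cdot)$ on $\Pi$ whenever $\|D-B\sqrt T\nu^\circ\|\le\sqrt T$.

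With probability at least $1/2$, the history at time $1/2$ has three properties:

- At least $\epsilon\sqrt T$ class $i$ customers have checked in.
- The conditional mean of $D$ is $O(\sqrt T)$.
- Each $D_k$ has conditional variance of order $T$.

Fix such a history. Some arc $(i,j)$ already carries $\epsilon\sqrt T$ customers. The function $\pi_{ij}$ is convex and not identically zero on $\Pi$, so it is positive at some vertex $s^\circ$.

The $D_k$ are conditionally independent shifted Bernoulli sums. By (F4), $s^\circ$ is therefore a minimizer with conditional probability at least $\epsilon$. On that event, (1) gives $\Delta\ge y_{ij}\pi_{ij}(s^\circ)\ge\epsilon\sqrt T$. □

**Lemma 4.** *Let $F$ be a fragile face of dimension $d$, let $R$ be as in (6), and put $h=T/R$. If $\|pu-Ty^*_\bullet\|=O(R)$ for some $y^*\in\mathcal Y^*$, then*

$$\bar G(u)-W(u)\ge\epsilon h\,(h/\sqrt T)^d.$$

**Proof.** Fix $s^\circ$ in the relative interior of $F$. For each inactive class, choose an arc that is tight at $s^\circ$. Let $S_k^+$ consist of $S_k$ and the inactive classes whose chosen arc ends in $J_k$, and put $D_k=Z(S_k^+)-c(J_k)$. For $s\in\Pi$,

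$$A(Z,s^\circ)-A(Z,s)\le(s-s^\circ)\cdot D\le C\operatorname{dist}(D,\mathcal N(F)).$$

Together with (1), this gives

$$\Delta\ge\sum_\alpha y_\alpha\pi_\alpha(s^\circ)-C\operatorname{dist}(D,\mathcal N(F)).\tag{8}$$

We construct an event on which the first term is the larger. Call the last $\tau=h^2/T$ units of time the *window*.

*Before the window.* Let $D'$ be $D$ with the check-ins during the window replaced by their unconditional means. Its coordinates are independent shifted Bernoulli sums, with means $O(\sqrt T)$ and variances of order $T$.

Let $\mathcal O$ be a fixed closed ball of the span of $\mathcal N(F)$ that lies in the relative interior of $\mathcal N(F)$. (If $F=\Pi$, then $\mathcal O=\{0\}$.) The $h$-neighborhood of $\sqrt T\mathcal O$ contains at least $\epsilon h^dT^{(K-d)/2}$ points of any translate of $\mathbb Z^K$. By (F4),

$$P\big(\operatorname{dist}(D',\sqrt T\mathcal O)\le h\big)\ge\epsilon(h/\sqrt T)^d.\tag{9}$$

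The bound persists if we also require every class's check-in count before the window to be within $L\sqrt T$ of its mean. Fix such a history. The window counts are then independent binomial variables. Their conditional means differ from the unconditional ones by $O(\tau L\sqrt T)=o(h)$. For classes that are not major, these means are $O(R\tau)=O(h)$.

*During the window.* Choose free components $Q_1,\ldots,Q_d$ of the major graph, one inside each free component of the active graph. Because $F$ is fragile, the major graph has another free component $Q$.

The flow $y^*$ uses only arcs of the major graph, so it fills the inventory in each of these components from that component's own classes. Each component thus holds order $T$ reservations, and its window count has variance of order $h^2$. By (F4), that count falls in any prescribed interval of length $h$ within $O(h)$ of its mean with probability bounded below.

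Let $B$ be a large constant. Reveal the window counts in the following order, and require that:

1. The classes outside $Q,Q_1,\ldots,Q_d$ have counts within $Ch$ of their means.
2. The count of $Q$ is within $(B+1)h$ of its mean, and differs by at least $Bh$ from the capacity left in $Q$ when the window opens.
3. The counts of $Q_1,\ldots,Q_d$ make the sum of $D$ over each free component of the active graph at most $h$ in absolute value.

The first requirement has probability at least $1/2$ by Chebyshev's inequality. The corresponding sums of $D'$ are $O(h)$, so the third asks only for deviations of order $Bh$. Hence all three hold with probability at least a positive constant depending on $B$. This remains true if we also require every window count to be within $Lh=o(\sqrt T)$ of its mean.

*The resulting loss.* On this event, $D$ is within $Ch$ of the span of $\mathcal N(F)$ and within $o(\sqrt T)$ of $\sqrt T\mathcal O$. Therefore $\operatorname{dist}(D,\mathcal N(F))\le Ch$, with $C$ independent of $B$.

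At most $Ch$ customers outside the major classes check in during the window. By flow balance on $Q$, the major arcs with exactly one end in $Q$, including idle arcs, carry at least $(B-C)h$ in total. None of these arcs is tight on $F$. Their reduced costs are affine and nonnegative on $F$, and hence positive at $s^\circ$.

Now (8) gives $\Delta\ge\epsilon(B-C)h-Ch\ge h$ for large $B$. Combining this with (9) proves the lemma. □

**Proof of the lower bounds in Theorem 1, and of Theorem 2.** We use (2), whose integrand is nonnegative.

Suppose $\kappa=1$. There are $\gamma\in(0,1]$ and a ball on which $\Gamma-\Gamma_0\ge3\gamma$, and $\zeta$ falls in this ball with probability at least $\epsilon$. Consider any feasible $u$ with $W(u)\ge\Phi(N)-\gamma\sqrt T$. It is competitive, and (5) and (7) give $g(x)\ge\Gamma_0(\zeta)+\gamma$.

Because $g$ is Lipschitz, some contingent class has $x_i\ge\epsilon$. Lemma 3, with (5) and (7), yields

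$$W(u)\le\bar G(u)-\epsilon\sqrt T\le\Phi(N)+CLT^{1/4}-\epsilon\sqrt T.$$

So every feasible $u$ loses order $\sqrt T$ on this ball.

Suppose next that $\kappa=d+2<\infty$, so that $\Gamma=\Gamma_0$. Restrict attention to the event $\|\zeta\|\le1$. Let $L^4\le\ell\le T^{1/4}$, and let $u$ be feasible with $G(u)\ge\Phi(N)-\ell$.

The last assertion of Lemma 1 and (7) give $\operatorname{dist}(y,\mathcal Y^*)\le C\ell/\sqrt T$. Thus Lemma 4 applies with $R=\ell\sqrt T$. Since $\bar G(u)\le\Phi(N)+CL^4$, we obtain

$$\Phi(N)-W(u)\ge\epsilon\sqrt T\,\ell^{-(d+1)}-CL^4.$$

With $\ell=L^4$, this proves Theorem 2. With $\ell=T^{1/(2\kappa)}$, the right-hand side is at least $\epsilon\ell$. Levels with $G(u)<\Phi(N)-\ell$ lose at least $\ell$ in any case, so the lower bound in (b) follows. □

## 4. Optimization

Our policy has one parameter $R$, in the range (6). We again write $h=T/R$. It books no contingent customers and order $R$ customers of each active class that is not major.

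### 4.1. Reservation Control

Let $t_0=-L^3/\sqrt T$. Let $\Lambda_i$ be the expected number of durable class $i$ requests after $t_0$, which is of order $\sqrt TL^3$.

**Step 1.** Until $t_0$, accept all requests of classes in $U$ and reject all requests of inactive classes. Accept each remaining class with the constant probability that makes the expected number of durable acceptances $y^R_{\bullet i}/p_i-\Lambda_i/2$.

**Step 2.** At $t_0$, let $\hat u_i$ be the conditional expected number of current class $i$ reservations that will not be cancelled. For $i\in U$, put $\hat\zeta_i=(p_i(\hat u_i+\Lambda_i)-T\beta_i)/\sqrt T$, and set the other coordinates to zero. Find a maximizer $\hat x$ for $\Gamma_0(\hat\zeta)$ with $\|\hat x\|\le C(1+\|\hat\zeta\|)$.

**Step 3.** After $t_0$, accept class $i$ with the probability $\phi_i$ that solves

$$p_i(\hat u_i+\phi_i\Lambda_i)=y^R_{\bullet i}+\sqrt T\hat x_i,$$

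truncated to $[0,1]$.

Step 1 is feasible because $\Lambda_i=o(R)$.

**Lemma 5.** *With high probability, the final levels satisfy $pu=y^R_\bullet+\sqrt Tx$, where $\|x\|=O(L)$ and $\|x-\hat x\|=\tilde O(T^{-1/4})$. They contain no contingent reservations, and*

$$G(u)\ge Tf+\sqrt T\,\Gamma_0(\zeta)-\tilde O(R/\sqrt T).$$

**Proof.** By Bernstein's inequality, w.h.p. $\|\hat\zeta\|\le L$ and each $\hat u_i$ is within $L\sqrt T$ of its mean. No truncation then occurs, because $\hat x$ is feasible and $L\sqrt T=o(\Lambda_i)$.

The numbers of requests and cancellations after $t_0$ have conditional variance $O(\sqrt TL^3)$. This gives $\|x-\hat x\|=\tilde O(T^{-1/4})$, and the same bound for $\zeta-\hat\zeta$ on $U$.

Binding constraints are reproduced exactly. If $i$ is inactive and $\hat x_i=0$, then $\phi_i=0$ and $x_i=0$. If $i\in U$ and $\hat x_i=\hat\zeta_i$, then $\phi_i=1$ and $x_i=\zeta_i$.

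Restrict $g$ to vectors with no contingent coordinates. There it is a linear function plus a nondegenerate normal smoothing of a Lipschitz function of $K$ linear forms, so its Hessian is bounded. The optimality conditions for $\hat x$ and the preceding paragraph give $\nabla g(\hat x)\cdot(x'-x)\le0$ for every $x'$ feasible for $\Gamma_0(\zeta)$. Therefore

$$g(x')\le g(\hat x)+\nabla g(\hat x)\cdot(x-\hat x)\le g(x)+C\|x-\hat x\|^2.$$

Lemma 2 completes the proof. □

### 4.2. Check-In Control

Fix levels $u$ as in Lemma 5. Then $\|Z-y^R_\bullet\|\le\sqrt TL^2$ w.h.p. Every booked class that is not major has an arc that is tight on all of $\Pi$. Choose one and call it the class's *default arc*. Let $S_k^+$ consist of $S_k$ and the inactive classes whose default arc ends in $J_k$, and put $D_k(z)=z(S_k^+)-c(J_k)$.

**The target flow.** We construct an optimal flow that spreads the imbalance $D$ over all available tight arcs, so that these arcs can later absorb errors.

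For each proper face $F$, let $\nu_F$ be the sum of $\nu_\alpha$ over the active arcs tight on $F$. It lies in the relative interior of $\mathcal N(F)$. The cones generated by these vectors along chains of faces form a barycentric subdivision of the normal fan of $\Pi$. Thus every $D\in\mathbb R^K$ has a unique representation

$$D=\sum_F\theta_F(D)\,\nu_F,$$

with $\theta\ge0$ supported on a chain of proper faces. The coefficients are continuous and piecewise linear. Define $Y(z)$ as follows:

- Each inactive class is placed on its default arc.
- Each active arc $\alpha\notin\mathcal E$ carries the sum of $\theta_F(D(z))$ over the faces on which it is tight.
- The arcs of $\mathcal E$ carry $y^R$, corrected on a fixed spanning forest of $\mathcal E$ to restore the flow equations.

The correction exists because $\sum_{\alpha\notin\mathcal E}Y_\alpha\nu_\alpha=D(z)$, the sum being over active arcs, so every pool is balanced. The map $Y$ is Lipschitz, with a constant independent of $T$.

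For $z\ge0$ with $\|z-y^R_\bullet\|\le\sqrt TL^2$, it is at least $\epsilon R$ on $\mathcal E$ and hence is a flow. It is optimal, because all the arcs it uses are tight on the smallest face of the chain (on $\Pi$ if the chain is empty).

**Tracking.** Let $\hat Z(t)$ be the conditional expectation of $Z$ at time $t$, and let $y(t)$ count the assignments made so far. To *track* a target $Y$ is to send an arriving class $i$ customer to an arc that maximizes $Y_{ij}(\hat Z(t))-y_{ij}(t)$. Put $t_1=1-TL^4/R^2$.

**Step 4.** Until $t_1$, active classes track $Y$ and inactive classes use their default arcs.

**Step 5.** After $t_1$, all classes that are not major use their default arcs. Given $z$, the remaining major customers and the remaining capacity, net of these default assignments and truncated at zero, define a *residual problem*. Let $Y'(z)$ be the sum of $y(t_1)$, the later default assignments, and a Lipschitz selection of optimal residual flows. Major classes track $Y'$.

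A customer whose prescribed inventory class is full is denied service.

**Lemma 6.** *Suppose class $i$ tracks a Lipschitz target $Y$ with $\sum_jY_{ij}(z)=z_i$, and $u_i\ge\epsilon_0R'$ for some $R'\le T$ and fixed $\epsilon_0>0$. With high probability, every assignment made with time $\tau\ge TL^4/R'^2$ remaining leaves $Y_{ij}(Z)-y_{ij}\ge\epsilon R'\tau$ on the arc used.*

**Proof.** Let $X_i(t)$ count the class $i$ check-ins after $t=1-\tau$. Its mean is of order $u_i\tau$. Apply Bernstein's inequality at $T$ equally spaced times and use monotonicity between them. With high probability, for all classes and times,

$$|X_i(t)-E[X_i(t)]|\le C(L\sqrt{u_i\tau}+L^2).$$

A reservation not yet seen at time $t$ shows up with probability $\gamma_i(t)=O(\tau)$. The difference

$$\hat Z_i(t)-Z_i=\gamma_i(t)\big(u_i-X_i(0)+X_i(t)\big)-X_i(t)$$

has mean zero, so $\|\hat Z(t)-Z\|\le C(L\sqrt{T\tau}+L^2)$. Both error bounds are $o(R'\tau)$ in the stated range.

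Just before the assignment, the quantities $Y_{ij}(Z)-y_{ij}$ sum over $j$ to $X_i(t)+1\ge\epsilon R'\tau$. The chosen one is within $o(R'\tau)$ of the largest. □

### 4.3. Performance of the Policy

The next lemma shows that the major classes alone enforce the right prices away from fragile faces.

**Lemma 7.** *Let $F$ be a face of $\Pi$ such that no face of $F$, including $F$ itself, is fragile. If every major arc that is tight on $F$ is also tight at $\lambda\ge0$, then $\lambda\in F$.*

**Proof.** Let $\mathcal P\supseteq F$ be the set of such $\lambda$. Every major class has an arc tight on $F$. Hence $\mathcal P$ is a polyhedron on which the reduced cost of every major arc is affine. Within $\mathcal P$, prices move together on each component of the major graph of $F$. Since $F$ is not fragile, $\dim\mathcal P=\dim F$.

Suppose $\mathcal P\ne F$. A segment from the relative interior of $F$ to a point of $\mathcal P\setminus F$ leaves $F$ at a relative interior point of $\mathcal P$. That point lies in the relative interior of a proper face $F'$ of $F$.

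All relative interior points of $\mathcal P$ have the same tight major arcs, so $F'$ and $F$ have the same major graph. It has $\dim F>\dim F'$ free components. Then $F'$ is fragile, a contradiction. □

**Lemma 8.** *The expected value of Steps 4 and 5 is at least $G(u)-\tilde O\big(1+h(h/\sqrt T)^d\big)$, where $d$ is the smallest dimension of a fragile face. If there is no fragile face, it is at least $G(u)-\tilde O(1)$.*

**Proof.** All pathwise statements below hold w.h.p. Lemma 6 with $R'=R$ gives $y(t_1)\le Y(Z)$. In particular, no capacity is exceeded in Step 4. With $R'=T$, it gives

$$Y_\alpha(Z)-y_\alpha(t_1)\ge\min\{Y_\alpha(Z),\ \epsilon h^2L^4\}\quad\text{for every major arc }\alpha,\tag{10}$$

where $y_\alpha(t_1)=0$ on idle arcs.

Let $y^\dagger$ be the restriction of $Y(Z)-y(t_1)$ to the major arcs. It is optimal for its own class totals and capacities, because its arcs are tight at a common price vector.

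Only $O(hL^4)$ customers of active classes that are not major arrive after $t_1$. The residual problem therefore has the class totals of $y^\dagger$, and capacities within $O(hL^4)$ of those of $y^\dagger$. These capacities need no truncation. Indeed, every inventory class has a major arc in $\mathcal E$, and (10) is of larger order than $hL^4$ on that arc.

By (F1), the residual problem has an optimal flow within $O(hL^4)$ of $y^\dagger$. In particular,

$$w\cdot Y'(Z)\ge V(Z)-ChL^4.\tag{11}$$

We next find when this loss is zero. Put $\eta=hL^5$. Let $F$ be the smallest face in the chain of $D=D(Z)$ with $\theta_F\ge\eta$, and let $F=\Pi$ if there is none. Larger faces contribute vectors in $\mathcal N(F)$, and smaller ones have coefficients below $\eta$. Therefore

$$\operatorname{dist}(D,\mathcal N(F))\le C\eta.\tag{12}$$

Every active arc tight on $F$ has $Y_\alpha(Z)\ge\eta$. Since $h\ge T^{1/4}$, (10) gives $y^\dagger_\alpha\ge\eta$ for the major arcs among them. These arcs carry positive flow in an optimal residual solution, so they are tight at an optimal price vector $\lambda$ of the residual problem.

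If no face of $F$ is fragile, Lemma 7 gives $\lambda\in\Pi$. The default arcs are then tight at $\lambda$, and (1) yields

$$w\cdot Y'(Z)=A(Z,\lambda)-\sum_\alpha y_\alpha(t_1)\pi_\alpha(\lambda)\ge A(Z,\lambda)-\sum_\alpha Y_\alpha(Z)\pi_\alpha(\lambda)=V(Z).$$

Otherwise $F$ has a fragile face $F'$. Because $\mathcal N(F)\subseteq\mathcal N(F')$, (12) places $D$ within $C\eta$ of one of finitely many fixed subspaces of codimension at least $d$.

For each such subspace, there are $d$ coordinates that are confined to intervals of length $O(\eta)$ once the others are given. The coordinates of $D$ are independent, with point probabilities $O(T^{-1/2})$ by (F4). So this case has probability $O((\eta/\sqrt T)^d)$, and (11) bounds its cost.

Finally, Lemma 6 with $R'=T$ shows that Step 5 keeps $y(t)\le Y'(Z)$ until time $1-L^4/T$. Only $O(L^4)$ customers arrive later, so the realized value is at least $w\cdot Y'(Z)-CL^4$. □

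**Proof of the upper bounds in Theorem 1.** By (7) and Lemmas 5 and 8,

$$\operatorname{Loss}(T)\le\sqrt T\,E[\Gamma(\zeta)-\Gamma_0(\zeta)]+\tilde O\left(\frac R{\sqrt T}+\frac TR\Big(\frac{\sqrt T}R\Big)^d\right),$$

where the last term is absent if no face is fragile.

For $\kappa=1$, take $R=T^{3/4}$ and use $\Gamma-\Gamma_0\le C(1+\|\zeta\|)$. For $\kappa\ge2$, the first term vanishes. If $\kappa$ is finite, take $R=T^{1/2+1/(2\kappa)}$, which makes both remaining terms equal to $T^{1/(2\kappa)}$. If $\kappa=\infty$, take $R=\sqrt TL^4$. □

### 4.4. The Constant in the Square-Root Case

When $\kappa=1$, the policy above has the right order of loss but forgoes the contingent classes altogether. If (FP) has a unique solution, we can recover all of their attainable value. Only the inactive classes need to be modeled sequentially.

Divide the service period into $M$ equal intervals, and put

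$$\sigma_k^2(t)=\sum_{i\in S_k}\bar y_{\bullet i}\,\frac{(1-p_i)^2\psi_i(t)}{1-p_i\psi_i(t)}.$$

This is the scaled variance of the time $t$ forecast of show-ups in pool $k$, and $\sigma_k^2(1)=v_k^*$. Let $\xi_k^l$ be independent centered normal variables with variances $\sigma_k^2(l/M)-\sigma_k^2((l-1)/M)$.

Consider the following concave stochastic program, which does not involve $T$. First choose $x$ feasible in (4). In stage $l=1,\ldots,M$, having seen $\xi^1,\ldots,\xi^{l-1}$, divide the amount $x_i[\psi_i(l/M)-\psi_i((l-1)/M)]$ of each inactive class among its arcs. If $\chi_{ij}$ are the resulting totals, the reward is

$$\min_{s\in\Pi}\Big\{\sum_{i\text{ active}}x_i\mu_i(s)+\sum_{i\text{ inactive}}\sum_j\chi_{ij}\big(w_{ij}-\lambda_j(s)\big)-s\cdot\sum_l\xi^l\Big\}.\tag{13}$$

Let $g^M(x)$ be the best expected reward for given $x$, and let $\Gamma^M(\zeta)$ be its maximum over feasible $x$.

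**Theorem 3.** *Suppose (FP) has a unique optimal solution. Let $\zeta^\infty$ have independent centered normal coordinates with variances $p_i\beta_i$. Then both limits below exist, and*

$$\lim_{T\to\infty}\frac{\operatorname{Loss}(T)}{\sqrt T}=\lim_{M\to\infty}E\big[\Gamma(\zeta^\infty)-\Gamma^M(\zeta^\infty)\big].$$

*For every $\delta>0$, the program with $M$ large enough yields a policy that earns at least $J(T)-\delta\sqrt T$ for all large $T$.*

The proof and the policy are in §A.3.

## 5. Examples

The examples below prove the last assertion of Theorem 1. In each, $\bar c_j=1$ and $\beta_i=3$, so demand is ample. We specify $w$ directly.

**Example 1 (a discount class that is cheap to deny).** There is one inventory class. Class 1 earns 100 per show-up and costs 400 to deny. Class 2 earns 60 and costs 100 to deny. Thus

$$w_{11}=100,\quad w_{10}=-300,\quad w_{21}=60,\quad w_{20}=-40.$$

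The fluid problem sells only class 1, and $\Pi$ is the price interval $[0,400]$. Class 2 is contingent, because it should be served at prices below 100 and denied at prices above 100.

At the optimum for $\Gamma_0$, the minimizing price is 400 with probability $1/4$ and zero otherwise. The right derivative of $g$ in $x_2$ is therefore $\tfrac34(60)-\tfrac14(40)=35>0$. Hence $\kappa=1$. The conclusion persists under small changes in $w$.

**Example 2 (equal fares).** Change class 2 to $w_{21}=100$ and $w_{20}=-100$. Both classes are now active, and $\Pi=[0,200]$.

If $p_2<p_1$, only class 1 is major. At the price 200, the inventory class is joined to the ground only through class 2. This vertex is fragile, so $\kappa=2$. If $p_2\ge p_1$, class 2 is major, no face is fragile, and $\kappa=\infty$.

**Example 3 (all remaining rates).** Fix $d\ge1$. There are inventory classes $\mathrm A,\mathrm B,1,\ldots,d-1$, and a reservation class with each of these names. There is also a flexible class $\mathrm X$, whose show-up probability is lower than all the others. For $l=1,\ldots,d-1$, set

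$$w_{\mathrm{AA}}=w_{\mathrm{BB}}=w_{\mathrm{XA}}=w_{\mathrm{XB}}=1,\qquad w_{\mathrm A0}=w_{\mathrm B0}=-1,$$

$$w_{ll}=11,\qquad w_{\mathrm Al}=w_{\mathrm Bl}=10,\qquad w_{l\mathrm A}=w_{l\mathrm B}=0.$$

All other assignment and denial arcs have $w=-100$.

Every class is active, and all but $\mathrm X$ are major. The price polytope is the $d$-dimensional parallelotope

$$\lambda_{\mathrm A}=\lambda_{\mathrm B}\in[0,2],\qquad 9\le\lambda_l-\lambda_{\mathrm A}\le11.$$

The only tight arcs of $\mathrm X$ join inventory classes $\mathrm A$ and $\mathrm B$. On each facet, major arcs also join these two:

| Facet | Connection |
|---|---|
| $\lambda_{\mathrm A}=0$ | the two idle arcs |
| $\lambda_{\mathrm A}=2$ | the two denial arcs |
| $\lambda_l=\lambda_{\mathrm A}+9$ | inventory class $l$ |
| $\lambda_l=\lambda_{\mathrm A}+11$ | reservation class $l$ |

So no proper face is fragile. The major graph of $\Pi$ itself has $d+1$ free components, so $\Pi$ is fragile. Hence $\kappa=d+2=m+1$.

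For $d=1$, this is a pair of parallel flights with an equally priced flexible ticket whose holders show up less often. The loss is of order $T^{1/6}$, up to logarithms, and our policy attains it by selling order $T^{2/3}$ flexible tickets.

## 6. Conclusions

Under the assumptions of §2, we have determined the growth exponent of the gap between the two-period overbooking model and the fully sequential problem. The two-period value can be earned to within a polylogarithmic amount exactly when $\kappa=\infty$. This includes every instance whose fluid problem has a unique solution that sells all classes. In the other cases the model relies on flexibility supplied by a small number of customers, and advance knowledge of demand and cancellations does not change the exponent of the loss.

Our results have limits. The bounds for $2\le\kappa<\infty$ match only up to logarithmic factors, and for $\kappa=\infty$ we give only an upper bound. The constants depend on the instance and are not uniform near ties. We have not treated fees on cancellations made during the reservation period, or classes that check in over disjoint intervals. The constant in the square-root case also remains open when the fluid problem has several solutions.

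## Appendix

### A.1. The Normal Program and Proof of Lemma 1

For $s\in\Pi$,

$$x\cdot\mu(s)=\sum_{i\in U}\mu_i^*x_i-\sum_ks_kx(S_k)+\sum_{i\text{ inactive}}x_i\mu_i(s).$$

So $g$ and the constraints in (4) depend on $x$ only through the quantities that define $[x]$.

Take $s_k=\epsilon\operatorname{sign}x(S_k)$, with $\epsilon$ so small that $s\in\Pi$ and $\mu_i(s)\le\mu_i^*/2<0$ for inactive $i$. On $U$, feasibility gives $x_i\le2|\zeta_i|-|x_i|$. Hence, for feasible $x$,

$$g(x)\le\min_{s\in\Pi}x\cdot\mu(s)\le C\|\zeta\|-\epsilon[x].\tag{14}$$

The point with $x_i=\min(\zeta_i,0)$ on $U$ and zero elsewhere has value at least $-Cb$. It follows that $\Gamma$ and $\Gamma_0$ have maximizers of norm at most $Cb$. Both values are Lipschitz in $\zeta$ because $g$ is Lipschitz.

Now let $u$ be competitive. Its vector $x$ is feasible because $\bar y_{\bullet i}=\beta_i$ on $U$ and $\bar y_{\bullet i}=0$ for inactive $i$. Jensen's inequality and (3) give $G(u)\le Tf+\sqrt T\min_sx\cdot\mu(s)$, so (14) gives $[x]\le Cb$.

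Jensen's inequality also gives $V(pu)\ge G(u)$. An optimal flow for $(pu/T,\bar c)$ therefore violates the conditions $y_\bullet\le\beta$ and $w\cdot y\ge f$ by at most $Cb/\sqrt T$. Fact (F2) supplies the required $y\in\mathcal Y$.

Write $g(x,v)$ for $g$ with variance vector $v$. In $\bar G(u)$, replace the inactive show-ups by their means, which can only increase the value. Then replace each pool total by a normal variable, using (F3). Its variance is $Tv_k(y)+O(b\sqrt T)$, and $v_k(y)\ge v_k^*>0$. Hence

$$\bar G(u)\le Tf+\sqrt T\,g(x,v(y))+Cb.$$

As a function of the $k$th standard deviation, $g$ is concave and even, and thus nonincreasing on $[0,\infty)$. This proves (5).

The minimum defining $g$ is not affine in $\xi_k$, because $s_k$ is not constant on $\Pi$. So the value at standard deviation $\sqrt{v_k^*}$ is strictly below the value at zero. By continuity, the difference is bounded away from zero when $[x]$ and the other variances are bounded. Concavity then bounds the slope beyond $\sqrt{v_k^*}$ by $-\epsilon$. Therefore

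$$g(x,v(y))\le g(x)-\epsilon\sum_k\big(v_k(y)-v_k^*\big)\le g(x)-\epsilon\operatorname{dist}(y,\mathcal Y^*),$$

where the last step uses (F2). □

### A.2. Proof of Lemma 2

With high probability, $\|Z-y^R_\bullet\|\le\sqrt TL^2=o(R)$. By (F1), some optimal flow for $(Z,c)$ is then positive on all of $\mathcal E$, so the optimal prices lie in $\Pi$. Hence $G(u)=\bar G(u)-o(1)$.

Apply (3) with $y=y^R/T$. Replacing the contingent show-ups by their means changes $\bar G$ by at most $C\sum_{i\text{ contingent}}\sqrt{u_i}$.

Every other inactive class has an arc $(i,j)$ that is tight on $\Pi$, so $\mu_i(s)=\mu_i^*-s_{k(j)}$. Its noise can be added to that of pool $k(j)$, and it has no effect if $k(j)=0$. The resulting pool totals are independent, with variances $Tv_k^*+O(R)$. Their standard deviations are $\sqrt{Tv_k^*}+O(R/\sqrt T)$, and (F3) gives the first assertion.

For the lower bounds in (7), take $R=\sqrt TL^4$, take $x$ optimal for $\Gamma_0$ or $\Gamma$ with $\|x\|=O(L)$, and round $u$ down. The properties listed after (6) ensure $0\le u\le N$. For the upper bound, apply (5) to a maximizer of $G$. □

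### A.3. Proof of Theorem 3

Here $\bar y=\tilde y$, $y^R=T\bar y$, and all active classes are major. For a flow $y$, define the *relaxed payoff*

$$\min_{s\in\Pi}\Big\{A(Z,s)-\sum_{i\text{ inactive}}\sum_jy_{ij}\pi_{ij}(s)\Big\}.$$

By (1), it is at least $w\cdot y$. Write $pu=T\bar y_\bullet+\sqrt Tx$. By (3), the relaxed payoff equals $Tf$, plus a term of mean zero, plus $\sqrt T$ times (13). In (13), $\chi$ is now $y/\sqrt T$, and the centered pool totals divided by $\sqrt T$ replace $\sum_l\xi^l$.

Call a rule for the inactive classes *staged* if it routes them at random, with probabilities fixed at the start of each of the $M$ intervals.

*Claim.* For fixed $M$ and uniformly over $\|x\|=O(L)$, the best expected relaxed payoff of a staged rule is $Tf+\sqrt T(g^M(x)+o(1))$.

To see this, note that the realized inactive flows are w.h.p. within $\tilde O(T^{1/4})$ of their nominal amounts. The centered pool totals are sums of $M$ increments of the forecast $\hat Z$. Given the past, each increment is a centered sum of independent bounded variables, and different pools are independent. With high probability, its conditional variance is $T\operatorname{Var}(\xi_k^l)+\tilde O(\sqrt T)$.

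By (F3), each scaled increment can be conditionally coupled with $\xi^l$ at expected distance $o(1)$. The value functions of program (13) are Lipschitz in the accumulated pool imbalances, with a constant depending only on $\Pi$. Backward induction over the $M$ stages proves the claim. It also shows that the program's optimal decisions, applied to the observed forecasts, attain this value.

*Upper bound.* Enlarge $C_0$ so that $\Gamma^M(\zeta)\ge-C_0b$ for all $M$. Then only competitive levels need to be considered. For these, Lemma 1 and uniqueness give $\|x\|\le Cb$.

Given any check-in policy, form a staged rule that uses in each interval the proportions the policy used in the previous one. Where these are undefined, use any proportions. The expected change in the total inactive flows is at most $\sqrt T(\omega_Mb+o(1))$, where

$$\omega_M=C\max_i\int_{\mathbb R}|\psi_i'(t+1/M)-\psi_i'(t)|\,dt$$

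and the densities are extended by zero. We have $\omega_M\to0$ as $M\to\infty$. The claim gives

$$\limsup_{T\to\infty}\frac{J(T)-Tf}{\sqrt T}\le E[\Gamma^M(\zeta^\infty)]+C\omega_M.\tag{15}$$

Here we used the central limit theorem for $\zeta$, its bounded second moments, and the fact that $\Gamma^M$ is Lipschitz.

*Lower bound.* Use Steps 1–3 with $\hat x$ optimal for $\Gamma^M(\hat\zeta)$. A maximizer of norm at most $C(1+\|\hat\zeta\|)$ exists by (14), because $g^M\le g$. The function $g^M$ is Lipschitz, so the estimates in the proof of Lemma 5 give $g^M(x)\ge\Gamma^M(\zeta)-o(1)$ w.h.p.

Route the inactive classes by the staged rule of the claim. Until the last interval, route active class $i$ at random in the proportions $\bar y_{ij}/\bar y_{\bullet i}$. In the last interval, track an optimal residual flow as in Step 5. For this purpose, draw the routes of the outstanding inactive reservations in advance and treat them as default arcs.

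With high probability, the data of the residual problem are within $\tilde O(\sqrt T)$ of those of a flow that is supported on $\mathcal E$ and is of order $T$ on each of its arcs. By (F1), the optimal residual prices lie in $\Pi$. By (1), the completed flow is then worth at least the relaxed payoff. Tracking loses $O(L^4)$ by Lemma 6. Hence

$$\liminf_{T\to\infty}\frac{J(T)-Tf}{\sqrt T}\ge E[\Gamma^M(\zeta^\infty)],\tag{16}$$

and this policy attains the bound.

Inequalities (15) and (16) hold for every $M$. So $(J(T)-Tf)/\sqrt T$ and $E[\Gamma^M(\zeta^\infty)]$ converge to the same limit, and the policy is within $(C\omega_M+o(1))\sqrt T$ of $J(T)$. Finally, (7) gives $(E[\Phi(N)]-Tf)/\sqrt T\to E[\Gamma(\zeta^\infty)]$. □
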